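# Optimal Complexity of Inexact Proximal Point Methods under Holderian Growth at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a convex function has $\gamma$-Holderian growth and its proximal operator can be evaluated only up to an adversarial error $\delta$. We determine how many evaluations are needed to come within distance $\epsilon$ of the optimal set, for all $\gamma\ge1$, $\delta$ and $\epsilon$, up to a factor depending only on $\gamma$. For sharp minima, Pătraşcu and Irofti proved that the Inexact Proximal Point Algorithm needs at most $\lceil R/(\mu\sigma_F-\delta)\rceil$ iterations, where $R$ is the initial distance, $\mu$ the stepsize and $\sigma_F$ the growth constant. We show that for $R\ge\mu\sigma_F$ the optimal complexity is $\Theta(\sqrt{\mu\sigma_FR}/(\mu\sigma_F-\delta))$ on the whole range $0\le\delta<\mu\sigma_F$. For every $\gamma$, an anchored and restarted proximal scheme keeps its acceleration down to the exact limit of attainable accuracy. A matching lower bound holds for all deterministic methods.

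## 1 Introduction

We consider the convex problem
$$F^*=\min_{x\in\mathbb R^m}F(x),$$
where $F$ is proper and lower semicontinuous, with nonempty optimal set $X^*$. For some $\gamma\ge1$ and $\sigma_F>0$ we assume Holderian growth:
$$\gamma\text{-HG}:\qquad F(x)-F^*\ge\sigma_F\,\mathrm{dist}_{X^*}^{\gamma}(x)\qquad\forall x .$$
The case $\gamma=1$ is that of weak sharp minima (WSM). The stepsize $\mu>0$ is fixed, and $F$ is accessed through a *$\delta$-oracle*. Given $y$, it returns an arbitrary point $x$ with
$$\|x-\mathrm{prox}_\mu^F(y)\|\le\delta .$$
The Inexact Proximal Point Algorithm (IPPA) uses each answer as its next query [19].

The asymptotic rates of proximal iterations under growth are classical [10, 12], as is finite termination under WSM [5]. Sharp minima are also known to make subgradient methods stable under any persistent noise smaller than $\sigma_F$ [18, 13].

Pătraşcu and Irofti [16, Theorem 4.1 and Corollaries 4.2–4.4] gave a nonasymptotic analysis of IPPA for all $\gamma$; see also [17]. With geometrically decaying errors they obtain $\mathcal O(\log(1/\epsilon))$ iterations for $\gamma\le2$ and $\mathcal O(\epsilon^{2-\gamma})$ for $\gamma>2$. Under WSM and persistent noise $\delta<\mu\sigma_F$, they reach distance $\delta$ from distance $R$ in
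$$\left\lceil \frac{R}{\mu\sigma_F-\delta}\right\rceil \tag{1}$$
iterations. The example $F(x)=\sigma_F|x|$ with outward errors shows that this order is tight for IPPA.

With exact information, restarted accelerated methods [14, 20] applied to the Moreau envelope $F_\mu$ replace the condition number by its square root. Recent methods adapt to unknown growth parameters, using exact gradients and function values [9, 11]. The orders we obtain for $\delta=0$ are therefore not new.

Acceleration with inexact gradients is studied in [1, 2, 22, 23]. Applied to $F_\mu$, Proposition 2 of [22] gives
$$F_\mu(x^n)-F^*\le\frac{2\,(R+n(n+1)\delta)^2}{\mu(n+1)^2}. \tag{2}$$
The right-hand side is never below $4R\delta/\mu$. Under WSM, restarts based on (2) can thus certify progress only if $\delta<\mu\sigma_F/4$. The bounds in [24] for relative errors become non-accelerated when the relative error is a fixed constant. Limits on optimization with adversarial gradient errors are investigated in [6, 21].

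We know of no published bound of better order than (1) for $\delta$ close to $\mu\sigma_F$. Nor do we know of a lower bound describing how the complexity diverges at the noise threshold.

**Contributions.**

*Acceleration up to the noise threshold.* We give an accelerated proximal scheme that reaches every accuracy attainable by a deterministic method in arbitrary dimension. It uses no function values and does not need a unique minimizer. Under WSM it replaces (1) by
$$\frac{13\sqrt{\mu\sigma_FR}+6\mu\sigma_F}{\mu\sigma_F-\delta}.$$

*Matching lower bound.* For all parameters with $R\ge2\epsilon$, the scheme is optimal up to a factor depending only on $\gamma$. In particular, the natural guess $\sqrt{R/(\mu\sigma_F-\delta)}$ for the complexity under WSM is false.

*Vanishing errors.* We deduce the optimal complexity for every nonincreasing sequence of errors.

### 1.1 Notations and preliminaries

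We write $\mathrm{dist}$ for $\mathrm{dist}_{X^*}$ and $T^{(n)}$ for the $n$-fold composition of a map $T$. The letters $c,C$ denote positive constants depending only on $\gamma$, and $\asymp$ means equality up to such constants. Put
$$s=\mu\sigma_F,\qquad \varphi(r)=sr^\gamma,\qquad \kappa(r)=\frac{r^{2-\gamma}}{s},\qquad \theta(r)=1-\frac{\delta}{sr^{\gamma-1}},$$
with $0^0=1$. Here $\kappa(r)$ is the condition number at distance $r$, and $\theta(r)$ is the relative margin of growth over noise. Note that $\theta(r)\varphi(r)=\varphi(r)-\delta r$.

For $\epsilon>0$, the pair $(\delta,\epsilon)$ is *admissible* if $\epsilon\ge\delta$ and $\theta(\epsilon-\delta)>0$. For $\gamma=1$ this means $\delta\le\epsilon$ and $\delta<s$. For $\gamma>1$ it means
$$\epsilon>\epsilon_\delta:=\delta+(\delta/s)^{1/(\gamma-1)} .$$

We denote by $N^*$ the least $N$ such that, in every dimension, some deterministic method finds $x$ with $\mathrm{dist}(x)\le\epsilon$ in at most $N$ calls. The method knows the parameters. It must succeed for every $\delta$-oracle and every $F$ satisfying $\gamma$-HG and $\mathrm{dist}(x^0)\le R$.

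*Paper structure.* Section 2 transfers the growth of $F$ to inexact proximal points. Section 3 presents the anchored scheme, and Section 4 restarts it. Section 5 states the main theorem and compares it with earlier bounds. All proofs are collected in the Appendix.

## 2 Holderian growth and inexact proximal points

Let $x$ be the answer to a query $y$, and let $\hat x=\mathrm{prox}^F_\mu(y)$. We measure the quality of the answer by
$$V=\mu\,(F(\hat x)-F^*)+\tfrac12\|x-\hat x\|^2 .$$

**Lemma 2.1.** *Let $\gamma$-HG hold.*

*(i) If $r\ge0$ and $\mathrm{dist}(y)\le r+sr^{\gamma-1}$, then $\mathrm{dist}(x)\le r+\delta$.*

*(ii) If $r>0$ and $\theta(r)\ge0$, then*
$$V\ge\varphi(r)+\tfrac12\delta^2+\varphi'(r)\,(\mathrm{dist}(x)-r-\delta).$$

Part (i) is a version of the classical one-step estimates [5, 10, 12]. For (ii), note that $V\ge\mu(F_\mu(x)-F^*)$. Working with $V$ instead of the Moreau envelope retains the constraint $\|x-\hat x\|\le\delta$, which lets us reach the exact limit $\epsilon_\delta$.

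## 3 Anchored Inexact Proximal Point algorithm

Our scheme modifies Güler's accelerated proximal method [7]. It pulls the auxiliary sequence towards the starting point, as in Halpern's iteration [8] and in the regularization approach to noisy gradients [23]. The strength of the pull is chosen to cancel the worst effect of the errors.

**Algorithm 1: AIPPA$(x^0,\rho,n)$**

1. Set $t_0=0$ and $z^0=x^0$.
2. For $k=1,\dots,n$:
   - $t_k=\sqrt{t_{k-1}^2+t_{k-1}+1}$ and $\beta_k=(t_k+1)\delta/\rho$;
   - $y^k=x^{k-1}+(z^{k-1}-x^{k-1})/t_k$;
   - $x^k$ is the answer of the oracle at $y^k$;
   - $z^k=(1-\beta_k)\,[z^{k-1}-(t_k+1)(y^k-x^k)]+\beta_kx^0$.
3. Return $x^n$, $z^n$ and $A_n=2t_n(t_n+1)$.

Let $V_k$ be the value of $V$ at the $k$-th call. The next result needs no growth assumption.

**Theorem 3.1.** *Let $\rho>0$, $\mathrm{dist}(x^0)\le\rho$ and $(n+1)\delta\le\rho$. Then $A_n\ge(n+1)^2/2$ and*
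$$A_n\big(V_n+\tfrac12\delta^2-\delta\rho\big)+\mathrm{dist}^2(z^n)\le\rho^2. \tag{3}$$

In particular,
$$F_\mu(x^n)-F^*\le\frac{2\rho^2}{\mu(n+1)^2}+\frac{\delta\rho}{\mu}.$$
Unlike in (2), the noise term has coefficient one. A restart can therefore make progress whenever growth exceeds noise, however small the margin.

## 4 Restarted Anchored Inexact Proximal Point algorithm

The radii of the epochs are computed backwards from the target. As in [4], we restart from a convex combination of the two sequences.

**Algorithm 2: RAIPPA$(x^0,R,\epsilon)$**

1. Set $r_0=\epsilon-\delta$. Until the first index $J$ with $r_J\ge R-\delta$, define
$$(r_{j+1},n_j)=\begin{cases}\big(r_j+sr_j^{\gamma-1}-\delta,\ 1\big),&\kappa(r_j)\le5,\\[2pt] \big(r_j+\tfrac12\theta(r_j)r_j,\ \lfloor\sqrt{5\kappa(r_j)}\rfloor\big),&\kappa(r_j)>5.\end{cases}$$
2. Set $\bar x=x^0$. For $j=J-1,\dots,0$:
   - if $\kappa(r_j)\le5$, replace $\bar x$ by the answer of the oracle at $\bar x$;
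   - otherwise compute $(x,z,A)=\mathrm{AIPPA}(\bar x,\,r_{j+1}+\delta,\,n_j)$ and set
$$\bar x=\frac{A\varphi'(r_j)\,x+2(r_j+\delta)\,z}{A\varphi'(r_j)+2(r_j+\delta)} .$$
3. Return $\bar x$.

**Theorem 4.1.** *Let $\gamma$-HG hold, let $(\delta,\epsilon)$ be admissible and let $\mathrm{dist}(x^0)\le R$. Then RAIPPA returns $\bar x$ with $\mathrm{dist}(\bar x)\le\epsilon$ after $N=\sum_{j<J}n_j$ calls. For $\gamma=1$,*
$$N\le\frac{13\sqrt{sR}+6s}{s-\delta}.$$

For $\gamma=1$ one may take $\epsilon=\delta$. The final accuracy and the range of noise are then the same as in (1), while the dependence on $R$ improves to a square root.

## 5 Optimal iteration complexity

Define
$$v(r)=(sr^{\gamma-1}-\delta)\big(1+\sqrt{\kappa(r)}\big),\qquad T(r)=r+v(r).$$
The first factor of $v$ is the progress of one IPPA step in Lemma 2.1(i). The second is the gain from acceleration. For an admissible pair let
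$$\mathcal K(\delta,\epsilon)=\min\{n:\ T^{(n)}(\epsilon-\delta)\ge R-\delta\},$$
and put $\mathcal K(\delta,\epsilon)=\infty$ otherwise.

**Theorem 5.1.** *Let $\gamma\ge1$, $\mu,\sigma_F,\epsilon>0$, $\delta\ge0$ and $R\ge2\epsilon$. If $(\delta,\epsilon)$ is not admissible, then $N^*=\infty$. Otherwise the number $N$ of calls made by RAIPPA satisfies*
$$c\,\mathcal K(\delta,\epsilon)\le N^*\le N\le C\,\mathcal K(\delta,\epsilon).$$

The lower bound uses a resisting oracle [15] and a chain that reveals one coordinate per call, as in [3]. The additional ingredient is that each link of the chain has slope $\delta$ along the undiscovered part of the minimizer. The oracle erases this component from its answers.

**Corollary 5.2.** *Let $(\delta,\epsilon)$ be admissible and $R\ge2\epsilon$. In (ii) and (iii), assume also that $\kappa\ge1$ on $[\epsilon-\delta,R-\delta]$.*

*(i) For $\gamma=1$:*
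$$N^*\asymp1+\frac{\min\{R,\sqrt{sR}\}}{s-\delta}.$$

*(ii) For $\gamma=2$:*
$$N^*\asymp\frac1{\sqrt s}\log\frac{R-\epsilon_\delta}{\epsilon-\epsilon_\delta}.$$

*(iii) For $\gamma>1$, $\gamma\ne2$:*
$$N^*\asymp\sqrt{\frac{R^{2-\gamma}}s}+\sqrt{\frac{\epsilon^{2-\gamma}}s}\,\log\frac{2\epsilon}{\epsilon-\epsilon_\delta}.$$

Under WSM, acceleration thus takes the square root of the condition number $R/s$, but no deterministic method improves the factor $1/\theta=s/(s-\delta)$. Table 1 summarizes the comparison.

| Growth | IPPA [16] | Restarts based on (2) | RAIPPA (optimal) |
|---|---|---|---|
| $\gamma=1$ | $\frac R{s-\delta}$, for $\delta<s$ | $\sqrt{R/s}$, for $\delta\le cs$ | $\frac{\sqrt{sR}}{s-\delta}$, for $\delta<s$ |
| $\gamma=2$ | $\frac1s\log\frac R\epsilon$, decaying errors | $\frac1{\sqrt s}\log\frac R\epsilon$, for $\epsilon\ge C\epsilon_\delta$ | $\frac1{\sqrt s}\log\frac{R-\epsilon_\delta}{\epsilon-\epsilon_\delta}$, for $\epsilon>\epsilon_\delta$ |
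| $\gamma>2$ | $\kappa(\epsilon)$, decaying errors | $\sqrt{\kappa(\epsilon)}$, for $\epsilon\ge C\epsilon_\delta$ | $\sqrt{\kappa(\epsilon)}\log\frac{2\epsilon}{\epsilon-\epsilon_\delta}$, for $\epsilon>\epsilon_\delta$ |

*Table 1. Orders of the number of oracle calls for ill-conditioned problems.*

**Corollary 5.3.** *Let $R\ge2\epsilon$, and let call $k+1$ have error at most $\delta_k$, where $\{\delta_k\}_{k\ge0}$ is a given nonincreasing sequence. Then the optimal number of calls is*
$$\asymp\ \min_{k\ge0}\,\{k+\mathcal K(\delta_k,\epsilon)\}.$$

For $\gamma>2$, the polynomial decay $\delta_k=\mathcal O(k^{-2(\gamma-1)/(\gamma-2)})$ therefore gives $\mathcal O(\epsilon^{-(\gamma-2)/2})$ calls. Corollary 4.4 of [16] assumes geometric decay and gives $\mathcal O(\epsilon^{-(\gamma-2)})$.

*Remark.* Unlike IPPA, our scheme needs $\gamma$, a lower bound on $\sigma_F$, and upper bounds on the noise and the initial distance. We do not know whether its complexity can be attained without them. The lower bound concerns deterministic methods in dimension proportional to the number of calls.

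## 6 Appendix

Replacing $F$ by $\mu(F-F^*)$, we assume throughout that $\mu=1$, $F^*=0$ and $F\ge\varphi(\mathrm{dist})$.

### 6.1 Upper bounds

**Proof of Lemma 2.1.** (i) Suppose $D=\mathrm{dist}(\hat x)>r$. Let $\pi$ be the projection of $\hat x$ onto $X^*$, and let $u=(\hat x-\pi)/D$. Then $X^*$ lies in the half-space $\langle u,\cdot-\pi\rangle\le0$. Since $y-\hat x\in\partial F(\hat x)$,
$$\mathrm{dist}(y)\ge\langle u,y-\pi\rangle\ge D+F(\hat x)/D\ge D+sD^{\gamma-1}>r+sr^{\gamma-1},$$
a contradiction. Hence $\mathrm{dist}(x)\le D+\delta\le r+\delta$.

(ii) Let $\eta=\|x-\hat x\|$. By convexity, $F(\hat x)\ge\varphi(r)+\varphi'(r)(\mathrm{dist}(\hat x)-r)$. Since $\eta\le\delta\le\varphi'(r)$,
$$\tfrac12\eta^2\ge\tfrac12\delta^2+\delta(\eta-\delta)\ge\tfrac12\delta^2+\varphi'(r)(\eta-\delta).$$
Add the two bounds and use $\mathrm{dist}(x)\le\mathrm{dist}(\hat x)+\eta$. ∎

**Proof of Theorem 3.1.** We have $t_1=1$ and $\frac12\le t_k-t_{k-1}\le1$, so $(k+1)/2\le t_k\le k$. This gives the bound on $A_n$ and shows that $\beta_k\in[0,1]$.

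Let $x^*$ be the projection of $x^0$ onto $X^*$. Fix $k$ and write
$$t=t_k,\qquad e=x^k-\hat x^k,\qquad d=y^k-x^k,\qquad G=d+e\in\partial F(\hat x^k).$$
For $k\ge2$, put $e'=x^{k-1}-\hat x^{k-1}$. The subgradient inequality at $\hat x^{k-1}$ and the bound $\frac12\|e'\|^2-\langle G,e'\rangle\ge-\frac12\|G\|^2$ give
$$\begin{aligned}V_{k-1}&\ge F(\hat x^k)+\langle G,x^{k-1}-x^k\rangle+\langle G,e\rangle-\tfrac12\|G\|^2\\&=V_k+\langle G,x^{k-1}-x^k\rangle-\tfrac12\|d\|^2 .\end{aligned}$$
The subgradient inequality at $x^*$ reads
$$0\ge V_k+\langle G,x^*-x^k\rangle+\langle d,e\rangle+\tfrac12\|e\|^2 .$$

Add these with weights $t-1$ and $1$; the first weight vanishes when $k=1$. Use $tx^k-(t-1)x^{k-1}=z^{k-1}-td$ and put $w=z^{k-1}-(t+1)d$. We obtain
$$tV_k-(t-1)V_{k-1}\le\frac{\|z^{k-1}-x^*\|^2-\|w-x^*\|^2}{2(t+1)}+\langle e,w-x^*\rangle-\tfrac12\|e\|^2 .$$
For $\delta>0$, Young's inequality and $\|e\|\le\delta\le\rho$ bound the last two terms by
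$$\frac{\delta}{2\rho}\|w-x^*\|^2+\frac12\Big(\frac\rho\delta-1\Big)\|e\|^2\le\frac{\delta}{2\rho}\|w-x^*\|^2+\frac{\delta\rho-\delta^2}2 .$$
The final bound also holds for $\delta=0$.

Set $U_k=V_k+\frac12\delta^2-\delta\rho$. Multiply by $2(t+1)$ and use $2(t^2-1)=A_{k-1}$, where $A_0=0$:
$$A_kU_k+(1-\beta_k)\big(\|w-x^*\|^2-\rho^2\big)\le A_{k-1}U_{k-1}+\|z^{k-1}-x^*\|^2-\rho^2 .$$
Since $z^k=(1-\beta_k)w+\beta_kx^0$ and $\|x^0-x^*\|\le\rho$, convexity gives
$$\|z^k-x^*\|^2-\rho^2\le(1-\beta_k)\big(\|w-x^*\|^2-\rho^2\big).$$
Thus $A_kU_k+\|z^k-x^*\|^2$ is nonincreasing and starts at most at $\rho^2$. This proves (3). ∎

**Proof of Theorem 4.1.** The increments $r_{j+1}-r_j$ are bounded below by a positive number, so $J$ is finite. We show that epoch $j$ turns $\mathrm{dist}(\bar x)\le r_{j+1}+\delta$ into $\mathrm{dist}(\bar x)\le r_j+\delta$. Write $r=r_j$, and evaluate $\kappa,\theta,\varphi,\varphi'$ at $r$. If $\kappa\le5$, the claim is Lemma 2.1(i).

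Let $\kappa>5$ and $\rho=r_{j+1}+\delta$. Since $n_j\le\kappa$ and $\delta=(1-\theta)r/\kappa$, we have $(n_j+1)\delta\le\rho$. So (3) holds, with $A\ge5\kappa/2$. Insert into (3) both Lemma 2.1(ii) and the tangent bound for the square at $r+\delta$:
$$A\varphi'\,(\mathrm{dist}(x)-r-\delta)+2(r+\delta)(\mathrm{dist}(z)-r-\delta)\le\rho^2-(r+\delta)^2-A(\varphi-\delta r_{j+1}).$$
The right-hand side is nonpositive, because
$$\rho^2-(r+\delta)^2=\frac{\theta r}2\Big(2r+\frac{\theta r}2+2\delta\Big)\le\frac54\theta r^2\le\frac{A\theta\varphi}2\le A(\varphi-\delta r_{j+1}).$$
The claim now follows from the convexity of $\mathrm{dist}$.

For $\gamma=1$, $\theta=1-\delta/s$ is constant. There are at most $1+5/\theta\le6/\theta$ epochs with $r_j\le5s$. The other radii are below $R$ and form a geometric sequence of ratio $1+\theta/2$. By concavity, $1-(1+\theta/2)^{-1/2}\ge0.18\,\theta$. These epochs therefore cost at most $\sqrt{5R/s}/(0.18\,\theta)\le13\sqrt{R/s}/\theta$ calls. ∎

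**Proof of the upper bound in Theorem 5.1.** Put $a=\epsilon-\delta$ and $b=R-\delta$, so that $b\ge2a$. For $r>0$,
$$v=\theta\,(\varphi/r+\sqrt\varphi)=(\varphi-\delta r)(1/r+1/\sqrt\varphi).$$
The first form shows that $v$ is nondecreasing on $[a,\infty)$. The second, together with $\varphi(r+h)\le\varphi(r)+\varphi'(3r)h$, gives
$$v(r+h)\le C_0\,v(r)\qquad\text{for }0\le h\le2\theta(r)r, \tag{4}$$
where $C_0=1+2\gamma3^{\gamma-1}$.

Let $M=\lceil9C_0\rceil$ and $T_M(r)=r+v(r)/M$. Monotonicity gives $T_M^{(M)}\ge T$. We claim that $T_M^{(n_j)}(r_j)\le r_{j+1}$.

- If $\kappa(r_j)\le5$, this follows from $r_{j+1}-r_j\ge v(r_j)/4$.
- Otherwise $n_jv(r_j)\le2\sqrt5\,\theta(r_j)r_j\le9(r_{j+1}-r_j)$, and it follows from (4).

As $r_{J-1}<b$, we conclude that $\sum_{j\le J-2}n_j<M\mathcal K$.

It remains to bound $n_{J-1}$ when $r=r_{J-1}$ has $\kappa(r)>5$. With $p=\max\{a,r/2\}$ we have $r\in[p,2p]\subset[a,b]$. The orbit of $T$ crosses $[p,2p]$ in steps of length at most $v(2p)\le Cp/\sqrt{\kappa(r)}$. Hence $n_{J-1}\le C\mathcal K$. ∎

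### 6.2 Lower bound

Let $(\delta,\epsilon)$ be admissible, with $\delta<\epsilon<R$. We first assume that either $\gamma>1$, or $\gamma=1$ and $\theta\le1/4$. Fix $K$, depending only on $\gamma$, such that
$$\gamma K(1+K\theta)^{\gamma-2}\ge2 \tag{5}$$
for all relevant $\theta$. For $\gamma>1$ any sufficiently large $K$ works for all $\theta\in(0,1]$. For $\gamma=1$ take $K=4$.

Put $C_1=(1+K)^\gamma$. A constant $W\ge2$, depending only on $\gamma$, is fixed in the proof of Lemma 6.1. Let $B=\lceil3WC_1\rceil$.

*The radii.* In this subsection the radii decrease with the index:
$$r_n=\epsilon-\delta,\qquad r_{k-1}=r_k+Bv(r_k),\qquad\rho_k=r_k+\delta,$$
where $n$ is the largest integer for which $\rho_0\le R$. We will show that $N^*\ge n$, so we may assume $n\ge1$. Write $\theta_k,\varphi_k,v_k$ for the values at $r_k$, and let $\alpha_k=\kappa(r_k)^{-1/2}$. Then $v_k=\theta_kr_k(\alpha_k+\alpha_k^2)$. Define
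$$\bar r_k=(1+K\theta_k)r_k,\qquad b_k=\varphi(\bar r_k)-\delta r_k,\qquad u_k=W(\alpha_k+\alpha_k^2).$$
For $1\le k\le n$ define
$$\zeta_k=\sqrt{\rho_{k-1}^2-\rho_k^2},\qquad g_k=(1+u_k)b_k/\zeta_k,$$
and put $\zeta_{n+1}=\rho_n$. Convexity in $\theta_k$ gives $0<b_k\le C_1\theta_k\varphi_k$.

We claim that
$$g_k^2\le u_kb_k\le\varphi(\bar r_{k-1})-\varphi(\bar r_k). \tag{6}$$
Since $\theta$ is nondecreasing, $\bar r_{k-1}-\bar r_k\ge Bv_k$. So the last expression in (6) is at least $Bv_k\varphi_k/r_k$, whereas $u_kb_k\le WC_1v_k\varphi_k/r_k$. This proves the second inequality.

For the first, $\delta+v_k\ge\alpha_k^2r_k$ yields $\zeta_k^2\ge Bv_kr_k(1+\alpha_k^2)$. Also $1+u_k\le\frac32W(1+\alpha_k^2)$. Therefore
$$u_k\zeta_k^2\ge WB\,\theta_k\varphi_k(1+\alpha_k^2)^2\ge(1+u_k)^2b_k ,$$
which is equivalent to $g_k^2\le u_kb_k$.

*The function.* Let $\Gamma(d,\tau)=\varphi(\sqrt{d^2+\tau^2})$ and $\bar d_k=\sqrt{\bar r_k^2-r_k^2}$. Put
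$$I_k=\{d\ge\bar d_k:\ \partial_\tau\Gamma(d,r_k)\ge\delta\}.$$
If $I_k$ is nonempty, it contains $\bar d_k$. Indeed, $\partial_\tau\Gamma(d,r_k)$ exceeds $\delta$ for all $d$ when $\gamma\ge2$, and it decreases in $d$ when $\gamma<2$.

For nonempty $I_k$, let $h_k$ be the supremum of the tangent lines to $\Gamma(\cdot,r_k)$ at the points of $I_k$. It is finite, convex and nondecreasing. On $[0,\bar d_k]$ it equals the tangent at $\bar d_k$, whose slope is $S_k=\varphi'(\bar r_k)\bar d_k/\bar r_k$. By the convexity of $\varphi$ and (5),
$$h_k(0)\le\varphi_k-\varphi'(\bar r_k)(\bar r_k-r_k)\frac{r_k}{\bar r_k}\le\varphi_k-2\theta_k\varphi_k=\delta r_k-\theta_k\varphi_k . \tag{7}$$
Since $\bar d_k^2/\bar r_k^2\le2K\theta_k$, we also have $S_k^2\le C\alpha_k^2\theta_k\varphi_k$.

Given orthonormal vectors $e_1,\dots,e_{n+1}$, define the following functions of $x$:
$$\xi_j=\zeta_j-\langle e_j,x\rangle,\qquad d_k=\Big(\sum_{j\le k}\xi_j^2\Big)^{1/2},\qquad\tau_k=\Big(\sum_{j>k}\xi_j^2\Big)^{1/2},$$
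$$\ell_k=g_k|\xi_k|+\delta\tau_k,\qquad q_k=h_k(d_k)+\delta(\tau_k-r_k).$$
Omitting $q_k$ when $I_k$ is empty, set
$$F_k=\max\{\varphi(\tau_0),\,\ell_1,q_1,\dots,\ell_k,q_k\},\qquad F=F_n .$$
All the pieces are convex. By (7), $F$ vanishes exactly where $\tau_0=0$. Hence $\mathrm{dist}=\tau_0$, the function $F$ satisfies $\gamma$-HG, and $\mathrm{dist}(0)=\rho_0\le R$.

**Lemma 6.1.** *Let $1\le k\le n$, and let $\langle e_j,y\rangle=0$ for all $j\ge k$. Then the component of $\mathrm{prox}^F_1(y)$ in $\mathrm{span}\{e_j:j>k\}$ has norm at most $\delta$.*

**Proof.** The function $F_k$ depends on $(\xi_j)_{j>k}$ only through $\tau_k$, and it is nondecreasing in $\tau_k$ and in $|\xi_k|$. Its proximal point at $y$ therefore satisfies
$$\xi_j=\tau\zeta_j/\rho_k\quad(j>k)\qquad\text{for some }\tau\in[0,\rho_k]. \tag{8}$$
On the set (8) we have $\tau_k=\tau$. Writing $\xi=\xi_k$, the term $\frac12\|x-y\|^2$ equals
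$$\tfrac12(\rho_k-\tau)^2+\tfrac12(\zeta_k-\xi)^2$$
plus terms in the remaining coordinates. Let $x$ minimize $F_k+\frac12\|\cdot-y\|^2$ subject to (8) and $\tau\ge r_k/2$. Then $0\le\xi\le\zeta_k$.

*Step 1: $F_k(x)\ge b_k+\delta\tau$.* Suppose not. Then $g_k\xi<b_k$, that is, $\xi<\zeta_k/(1+u_k)$. By (6), $g_k\le u_k\zeta_k/(1+u_k)$. Consequently
$$\zeta_k-\xi>\max\{g_k,\ W\alpha_k^2\xi\}. \tag{9}$$
By optimality, some active piece has right derivative in $\xi$ at least $\zeta_k-\xi$. We bound this derivative for each piece.

- For $\ell_k$ it equals $g_k$.
- For $\ell_j$ and $q_j$ with $j<k$ it equals $\delta\xi/\tau_j\le2\alpha_k^2\xi$.
- For $\varphi(\tau_0)$ it equals $\gamma s\tau_0^{\gamma-2}\xi$. Here $\varphi(\tau_0)-\delta\tau_0<b_k\le C_1(\varphi_k-\delta r_k)$. As $\varphi(r)/r$ is nondecreasing, $r_k/2\le\tau_0\le C_1r_k$. The derivative is thus at most $C\alpha_k^2\xi$.
- If $q_k$ is active, then $\ell_k\le q_k<b_k+\delta\tau$ gives $\delta r_k\le h_k(d_k)<\varphi(\bar r_k)$. Hence $d_k<\bar d_k$ and, by (7), $S_kd_k\ge\theta_k\varphi_k$. The derivative is $S_k\xi/d_k\le S_k^2\xi/(\theta_k\varphi_k)\le C\alpha_k^2\xi$.

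These constants do not depend on $W$ or $B$. Taking $W$ larger than all of them contradicts (9).

*Step 2: $\tau\ge r_k$.* Suppose $\tau<r_k$. By optimality, some active piece has right derivative in $\tau$ at least $\rho_k-\tau>\delta$. All $\ell_j$ and $q_j$ with $j\le k$ are $\delta$-Lipschitz in $\tau$. Therefore $F_k(x)=\Gamma(d_k,\tau)$ and $\partial_\tau\Gamma(d_k,\tau)>\delta$. By convexity and Step 1,
$$\Gamma(d_k,r_k)>F_k(x)+\delta(r_k-\tau)\ge\varphi(\bar r_k).$$
So $d_k>\bar d_k$. Convexity also gives $\partial_\tau\Gamma(d_k,r_k)>\delta$, whence $d_k\in I_k$. But then
$$q_k(x)=\Gamma(d_k,r_k)-\delta(r_k-\tau)>F_k(x),$$
which is impossible.

The constraint $\tau\ge r_k/2$ is thus inactive, and $x$ is the proximal point of $F_k$. Its component in $\mathrm{span}\{e_j:j>k\}$ has norm $\rho_k-\tau\le\delta$.

*Step 3: $F(x)=F_k(x)$.* Let $k<j\le n$. By (8) and Step 2, $\tau_j=\tau\rho_j/\rho_k\ge r_j$. The tangent planes to $\Gamma$ at $(d,r_j)$, for $d\in I_j$, have slope at least $\delta$ in the second variable. Hence $q_j\le\Gamma(d_j,\tau_j)=\varphi(\tau_0)$.

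Next, (6) gives
$$g_j\zeta_j+\delta\rho_j=\varphi(\bar r_j)+u_jb_j+\delta^2\le\varphi(\bar r_k)+\delta^2=b_k+\delta\rho_k .$$
By Step 1,
$$\ell_j=(g_j\zeta_j+\delta\rho_j)\,\tau/\rho_k\le b_k+\delta\tau\le F_k(x).$$
Since $F\ge F_k$ with equality at $x$, the point $x$ is also the proximal point of $F$. ∎

**Proof of the lower bound in Theorem 5.1.** Consider a deterministic method that starts at $x^0=0\in\mathbb R^{2n+1}$ and makes $n-1$ calls. At its $k$-th query $y^k$, choose $e_k$ orthogonal to $y^1,\dots,y^k$ and to $e_1,\dots,e_{k-1}$.

Answer with $\mathrm{prox}_1^F(y^k)$ minus its component in $\mathrm{span}\{e_j:j>k\}$. This answer depends only on $y^k$ and $e_1,\dots,e_k$, because the later vectors will also be orthogonal to $y^k$. By Lemma 6.1, its error is at most $\delta$.

Finally, choose $e_n$ and $e_{n+1}$ orthogonal to all queries and to the output. The output is then at distance at least $\rho_{n-1}>\epsilon$ from $X^*$. Hence $N^*\ge n$.

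Since $T^{(B)}(r)\ge r+Bv(r)$, the maximality of $n$ gives $\mathcal K\le B(n+1)$. Also $N^*\ge1$, because $R>\epsilon$. Thus $\mathcal K\le2BN^*$. Three cases remain.

*Case $\gamma=1$, $\theta\le1/4$, $\epsilon=\delta$.* By the continuity of $T$, a slightly larger $\epsilon$ has the same $\mathcal K$. Its lower bound applies.

*Case $\gamma=1$, $\theta>1/4$.* Here $\mathcal K\le C(1+\sqrt{R/s})$, by the estimate of $\mathcal K$ in the proof of Corollary 5.2(i) below. Use the construction with zero noise, target $R/2\ge\epsilon$ and the quadratic growth function $2sr^2/R$. The corresponding $v$ is at most $2s+\sqrt{2sR}$ on $[R/2,R]$, so at least $c(1+\sqrt{R/s})$ calls are needed.

All the proximal points that occur have $\tau_0\ge R/2$, and hence $F\ge s\tau_0$ at these points. The answers are therefore also exact for $\max\{F,s\tau_0\}$, which satisfies WSM with constant $s$.

*Inadmissible pairs.* If $\epsilon<\delta$, the constant answer $0$ is valid for the indicator function of either point $\pm\min\{\delta,R\}e_1$. No output is within $\epsilon$ of both.

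Otherwise $s(\epsilon-\delta_*)^{\gamma-1}=\delta_*$ for some $\delta_*\in(0,\delta]$. For $\delta'<\delta_*$ the pair $(\delta',\epsilon)$ is admissible, and every $\delta'$-oracle is a $\delta$-oracle. At noise level $\delta_*$, the point $\epsilon-\delta_*$ is fixed by $T$. By continuity, $\mathcal K(\delta',\epsilon)\to\infty$ as $\delta'\uparrow\delta_*$. Hence $N^*=\infty$. ∎

### 6.3 Proofs of the corollaries

**Proof of Corollary 5.2.** By Theorem 5.1 it suffices to estimate $\mathcal K$.

(i) Here $v(r)=(s-\delta)(1+\sqrt{r/s})$, so $\mathcal K\ge\max\{1,R/(2v(R))\}$. Conversely, the orbit of $T$ reaches $\min\{R,s\}$ within $1+\min\{R,s\}/(s-\delta)$ steps. For $r\ge s$ it crosses $[r,2r]$ within $1+r/v(r)\le2\sqrt{sr}/(s-\delta)$ steps. Summing over dyadic intervals gives the claim.

(ii), (iii) Let $a=\epsilon-\delta$, $b=R-\delta$ and $r_*=\epsilon_\delta-\delta$. On $[a,b]$ we have
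$$\theta\sqrt\varphi\le v\le2\theta\sqrt\varphi\le2\theta r,\qquad\theta(r)\asymp\frac{r-r_*}{r}.$$
By (4), each step of the orbit contributes between $1/C_0$ and $1$ to $\int dr/v$. Moreover $\int_a^bdr/v\ge\frac12\log2$. Therefore
$$\mathcal K\asymp\int_a^b\frac{\sqrt{\kappa(r)}}{r-r_*}\,dr .$$
For $\gamma=2$ this is (ii).

For $\gamma\ne2$, the interval $[a,2a]$ contributes $\asymp\sqrt{\kappa(a)}\log\big(1+\frac a{a-r_*}\big)$. The rest contributes at most $C(\sqrt{\kappa(a)}+\sqrt{\kappa(b)})$, while $[b/2,b]$ contributes at least $c\sqrt{\kappa(b)}$. Finally, $\delta<a/\kappa(a)\le a$ gives $a\asymp\epsilon$ and $b\asymp R$. This proves (iii). ∎

**Proof of Corollary 5.3.** For the upper bound, discard the first $k$ calls and run RAIPPA with $\delta=\delta_k$. For the lower bound, a method that succeeds in $N$ calls also succeeds for every $\delta_N$-oracle. By Theorem 5.1, $\mathcal K(\delta_N,\epsilon)\le CN$, so the minimum is at most $(C+1)N$. ∎
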